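# Continuous Lyapunov Functions can Attain the Exact Rate on Invariant Neighborhoods at the Sharp Price of Squaring the Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** If solutions of an Ordinary Differential Equation (ODE) decay with rate $k$ and gain $M$, then some Lyapunov function certifies both constants, but this function may be discontinuous. Regularity is usually recovered by lowering the rate.

In this paper, we determine the cost of keeping the rate. We consider continuous vector fields which are locally Lipschitz away from an equilibrium, on a forward invariant neighborhood of that equilibrium. For every decay law generated by a scalar ODE, we show that a continuous Lyapunov function certifies the exact rate $k$ with gain $M^2$. For exponential stability, $M^2$ cannot be reduced in general. For each decay law, we characterize the gains which suffice for all such systems by one scalar inequality. When it is strict, the Lyapunov function can be chosen real-analytic away from the equilibrium. Finally, for exponentially stable polynomial systems on compact semialgebraic sets, we show that a Sum-of-Squares (SOS) program of finite degree certifies the exact rate with any gain above $M$.

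## I. INTRODUCTION

When an ODE $\dot x=f(x)$ models a physical process, we usually want to know how fast its solutions converge and how far they overshoot. Both properties are expressed by a bound on the solution map $\phi$ of the form
$$\alpha(\phi(x,t))\le M\beta(\alpha(x),kt),\qquad \forall x\in G,\ t\ge0. \tag{1}$$
Here $\alpha$ measures the state, $k$ is the rate, $M$ is the gain, and $\beta$ is the solution map of a scalar equation $\dot y=\rho(y)$. The choices $\rho(y)=-y$, $-y^2$ and $-1$ give exponential, rational and finite-time stability. A bound with rate $k$ and gain $N$ is certified by any continuous $V$ satisfying
$$N^{-1}\alpha(x)\le V(x)\le\alpha(x),\qquad \dot V(x)\le k\rho(V(x)),\qquad\forall x\in G. \tag{2}$$

There are three obstacles to deriving (2) from (1) with the same $k$. First, the natural converse function is a supremum over an unbounded time interval, and need not be continuous. Second, smoothing a Lyapunov function normally uses up part of its rate. Third, polynomial approximation and SOS certificates normally require strict inequalities, and at the optimal rate there is no margin at leading order.

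The closest earlier results are due to Grüne and to Jagt and Peet. Grüne [3] obtained a possibly discontinuous function with the exact constants, and more regular functions after relaxing them. The main theorem of Jagt and Peet [1, Thm. 20 and Cor. 21] assumes that $f$, $\alpha$ and $\beta$ are locally Lipschitz. It shows that (1) holds if and only if, for every $\epsilon\in(0,1)$, a function which is locally Lipschitz away from the origin certifies gain $M$ and rate $(1-\epsilon)k$. Their later result for rational stability [2, Thm. 8] also lowers the rate. A continuous function with no loss in either constant is asserted in [1, Thm. 19], but we show in Section VI that this assertion fails for exponential stability. Classical smooth converse theorems [4], [5] do not preserve the prescribed bounds on $V$.

Our goal is to remove $\epsilon$ and to find exactly what this costs in gain. In Section III, we introduce the time $\tau_c(y)$ which $\beta$ needs to pass from $y$ to $y/c$. In Section IV, we consider systems whose invariant set $G$ contains $\{\alpha<R\}$, for a given $R\in(0,\infty]$. We prove that (1) implies (2) for all such systems **if and only if**
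$$\liminf_{y\to0}\tau_{N/M}(y)\ \ge\ \inf_{0<y<R}\tau_M(y).$$
In particular, $N=M^2$ always suffices. When the inequality is strict, $V$ can be chosen real-analytic away from the origin. This is the case for every $N>M^2$ under exponential decay, and for every $N>M$ under rational decay. If one prefers to keep a gain $M>1$ and lower the rate, as in [1], we show that $V$ can again be chosen analytic, even for finite-time decay.

These results do not require $\alpha$ or $\beta$ to be Lipschitz, nor $f$ to be Lipschitz at the origin. Unlike [1], we assume that the origin is interior to $G$. Section VI shows that without this assumption no finite gain suffices in general.

In Section V, we turn to polynomial systems. Exponential stability on a bounded set is known to admit polynomial Lyapunov functions with an arbitrarily small loss in rate [6], and SOS Lyapunov functions with degree bounds [7], [8]. We show that no loss in rate is needed, that the gain can be arbitrarily close to $M$, and that all three Lyapunov inequalities have SOS certificates.

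## II. NOTATION

Let $\mathbb R_+:=[0,\infty)$ and $r_\pm:=\max\{\pm r,0\}$, and let $\|\cdot\|$ be the Euclidean or induced norm. A set $G$ is forward invariant if solutions starting in $G$ exist and remain in $G$ for all $t\ge0$. For continuous $V$, we write
$$\dot V(x):=\limsup_{t\to0^+}\frac{V(\phi(x,t))-V(x)}{t}.$$
The upper and lower semicontinuous envelopes of a function $A$ are denoted $A^*$ and $A_*$.

## III. CHARACTERIZING THE PRICE OF AN EXACT RATE

Throughout, $\rho$ is continuous and negative on $(0,\infty)$, and $\rho(0)=0$. Define the increasing $C^1$ function
$$\Theta(y):=\int_1^y\frac{ds}{|\rho(s)|},\qquad \Theta(0):=\lim_{y\to0}\Theta(y)\ge-\infty .$$
The solution map of $\dot y=\rho(y)$ is $\beta(y,t)=\Theta^{-1}(\Theta(y)-t)$ if $\Theta(y)-t>\Theta(0)$, and $\beta(y,t)=0$ otherwise. Thus, for $y,z>0$,
$$z\le\beta(y,t)\iff\Theta(z)+t\le\Theta(y). \tag{3}$$
We use the stability notion of [1].

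**Definition 1.** The vector field $f$ is **$\beta$-stable** on $G$ with respect to $\alpha$, with rate $k>0$ and gain $M\ge1$, if (1) holds.

**Definition 2.** For $R\in(0,\infty]$, a triple $(f,\alpha,G)$ is **$R$-admissible** if the following hold.

1. The field $f$ is continuous on an open set $\Omega\subseteq\mathbb R^n$ and locally Lipschitz on $\Omega\setminus\{0\}$. Moreover, $f(0)=0$, and the only forward solution from $0$ is the zero solution.
2. The measure $\alpha:\mathbb R^n\to\mathbb R_+$ is continuous, positive definite and coercive.
3. The set $G\subseteq\Omega$ is forward invariant and contains $\{x\mid\alpha(x)<R\}$.

The last inclusion holds for some $R$ exactly when $0\in\operatorname{int}G$. The case $R=\infty$ is that of global stability. The set $G$ need not be open, closed or bounded.

**Definition 3.** A **$(k,N)$-Lyapunov function** is a continuous $V:G\to\mathbb R_+$ satisfying (2). We call it **analytic** if, on $G\setminus\{0\}$, it is the restriction of a real-analytic function on an open set and satisfies
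$$N^{-1}\alpha<V<\alpha,\qquad\nabla V^Tf<k\rho(V).$$

A continuous function of time is nonincreasing if and only if its upper right Dini derivative is nowhere positive. Hence the derivative condition in (2) says exactly that $\Theta(V(\phi(x,t)))+kt$ is nonincreasing while $\phi(x,t)\ne0$. By (3), a $(k,N)$-Lyapunov function therefore proves $\beta$-stability with rate $k$ and gain $N$.

**Definition 4.** For $c\ge1$, the **transit time** is $\tau_c(y):=\Theta(y)-\Theta(y/c)$. Given $N\ge M\ge1$ and $R\in(0,\infty]$, let
$$\mu:=\liminf_{y\to0}\tau_{N/M}(y)\in[0,\infty],\qquad m:=\inf_{0<y<R}\tau_M(y)\in[0,\infty).$$

For the three standard notions of stability, these quantities are as follows.

| Decay | $\rho(y)$ | $\tau_c(y)$ | $\mu$ | $m$ |
|---|---|---|---|---|
| Exponential | $-y$ | $\log c$ | $\log(N/M)$ | $\log M$ |
| Rational | $-y^2$ | $(c-1)/y$ | $\infty$ if $N>M$, else $0$ | $(M-1)/R$ |
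| Finite-time | $-1$ | $(1-1/c)y$ | $0$ | $0$ |

## IV. A NECESSARY AND SUFFICIENT CONDITION FOR ATTAINING THE EXACT RATE

Having defined $\mu$ and $m$, we now show that they determine which gains can be certified without loss of rate.

**Theorem 5.** Fix $\rho$, $k>0$, $N\ge M\ge1$ and $R\in(0,\infty]$. Let $\mathcal C$ be the class of $R$-admissible triples which are $\beta$-stable with rate $k$ and gain $M$.

(a) If $\mu\ge m$, every member of $\mathcal C$ has a $(k,N)$-Lyapunov function.

(b) If $\mu>m$, every member of $\mathcal C$ has an analytic $(k,N)$-Lyapunov function.

(c) If $\mu<m$, some member of $\mathcal C$, with $n=2$, has no $(k,N)$-Lyapunov function.

The three parts are proved in Subsections IV-A, IV-B and IV-C. Replacing $f$ by $f/k$, we take $k=1$ in all proofs of this section.

### A. A Sufficient Condition for a Continuous Lyapunov Function

We start by using time as a coordinate. For a member of $\mathcal C$, the origin is asymptotically stable and $G$ lies in its open region of attraction $D$. By Kurzweil's converse theorem [4] (see also [5]), there is a smooth positive definite $L:D\to\mathbb R_+$ with compact sublevel sets and with $\nabla L^Tf<0$ on $D\setminus\{0\}$. Fix $L_0>0$ such that $\{L\le L_0\}\subseteq\operatorname{int}G$, and let $S:=\{L=L_0\}$.

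For $\sigma\in S$, let $J_\sigma\ni0$ be the maximal open interval on which the solution through $\sigma$ exists in $\Omega\setminus\{0\}$. The derivative $\nabla L^Tf$ is negative and bounded away from zero on compact subsets of $D\setminus\{0\}$. Hence every orbit in $D\setminus\{0\}$ crosses $S$ exactly once, at a time which depends continuously on the initial state. Thus $(\sigma,t)\mapsto\phi(\sigma,t)$ is a homeomorphism from the open subset $\{(\sigma,t)\mid t\in J_\sigma\}$ of $S\times\mathbb R$ onto $D\setminus\{0\}$. We regard functions of $x$ as functions of $(\sigma,t)$.

The set $I_\sigma:=\{t\in J_\sigma\mid\phi(\sigma,t)\in G\}$ is an interval containing $J_\sigma\cap\mathbb R_+$. For $c\ge1$, define
$$a_c(\sigma,t):=\Theta(\alpha(\sigma,t)/c)+t .$$
Then $a_1-a_M=\tau_M(\alpha)$ and $a_M-a_N=\tau_{N/M}(\alpha/M)$. By (3), $\beta$-stability reads
$$a_M(\sigma,t)\le a_1(\sigma,s)\qquad\text{for all }s\le t\text{ in }I_\sigma. \tag{4}$$

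We also record that, for $t_j\in J_{\sigma_j}$,
$$\sigma_j\to\sigma,\quad t_j\to t_\infty\ge\sup J_\sigma\quad\Longrightarrow\quad\alpha(\sigma_j,t_j)\to0, \tag{5}$$
where $t_\infty=\infty$ is allowed. Indeed, for fixed $t\in J_\sigma\cap\mathbb R_+$ and large $j$, we have $\alpha(\sigma_j,t_j)\le M\alpha(\sigma_j,t)$. The right side tends to $M\alpha(\sigma,t)$, which tends to $0$ as $t\to\sup J_\sigma$.

Under the substitution $W=\Theta(V)+t$, a $(1,N)$-Lyapunov function is the same as a continuous $W$ on $G\setminus\{0\}$ which is nonincreasing in $t$ and satisfies $a_N\le W\le a_1$. Continuity of $V$ at the origin follows from $0\le V\le\alpha$. This is a monotone insertion problem of the kind studied by Nachbin [9], and the following lemma solves it explicitly.

**Lemma 6.** Let $a,b$ be continuous on $D\setminus\{0\}$, with $a(\sigma,t)\le b(\sigma,s)$ for all $s\le t$ in $I_\sigma$. Define
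$$A(\sigma):=\sup_{t\in I_\sigma,\,t\ge0}a(\sigma,t),\qquad B(\sigma):=\inf_{s\in I_\sigma,\,s\le0}b(\sigma,s).$$
If $A^*\le B_*$ on $S$, then there is a continuous $W$ on $D\setminus\{0\}$ which is nonincreasing in $t$ and satisfies $a\le W\le b$ on $G\setminus\{0\}$.

*Proof.* Since $a(\cdot,0)\le A\le B\le b(\cdot,0)$, the envelopes are finite. Hahn's insertion theorem [10] states that, on a metric space, an upper semicontinuous function lying below a lower semicontinuous one is separated from it by a continuous function. So there is a continuous $h$ on $S$ with $A^*\le h\le B_*$. Define
$$W(\sigma,t):=\begin{cases}\min\{h(\sigma),\ \min_{0\le s\le t}b(\sigma,s)\},&t\ge0,\\[2pt] \max\{h(\sigma),\ \max_{t\le s\le0}a(\sigma,s)\},&t\le0.\end{cases}$$
Both expressions equal $h(\sigma)$ at $t=0$, so $W$ is continuous and nonincreasing in $t$.

For $t\ge0$, clearly $W\le b$. Every term in the minimum is at least $a(\sigma,t)$, by $h\ge A$ and the hypothesis on $a,b$. For $t\le0$ in $I_\sigma$, clearly $W\ge a$. Every term in the maximum is at most $b(\sigma,t)$, by $h\le B$ and the same hypothesis. ∎

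The next proposition is the main estimate. It compares the far future of one orbit with the past of a different, nearby orbit.

**Proposition 7.** Define $A,B$ as in Lemma 6 with $a=a_N$ and $b=a_1$. If $\mu\ge m$, then $A^*\le B_*$ on $S$. If $\mu>m$, then $A^*<B_*$ on $S$.

*Proof.* Fix $\sigma\in S$. Let $I$ be the connected component containing $0$ of the open set $\{t\in J_\sigma\mid\phi(\sigma,t)\in\operatorname{int}G\}$. Then $I\supseteq J_\sigma\cap\mathbb R_+$, and each $t\in I$ belongs to $I_{\sigma'}$ for all $\sigma'$ near $\sigma$.

We first claim that $\alpha(\sigma,\cdot)$ takes every value $y\in(0,R)$ on $I$. It tends to $0$ at the right end of $I$, so if it misses $y$, it is less than $y$ throughout $I$. By (1), the points $\phi(\sigma,t)$ with $t\le0$ in $I$ then lie in
$$\{x\mid\alpha(\sigma,0)/M\le\alpha(x)\le y\},$$
which is a compact subset of $(\operatorname{int}G)\setminus\{0\}$. Hence $\inf I=-\infty$. Now (4) gives $a_M(\sigma,0)\le\Theta(y)+t$ for all $t\le0$, which is impossible. This proves the claim.

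Choose $\sigma_j,\sigma_j'\to\sigma$, times $t_j\ge0$ in $I_{\sigma_j}$, and times $s_j\le0$ in $I_{\sigma'_j}$, such that
$$a_N(\sigma_j,t_j)\to A^*(\sigma),\qquad a_1(\sigma_j',s_j)\to B_*(\sigma).$$
Passing to subsequences, $t_j\to t_\infty\in[0,\infty]$ and $s_j\to s_\infty\in[-\infty,0]$. Applying (4) on the orbit of $\sigma_j'$ and taking limits,
$$a_M(\sigma,t)\le B_*(\sigma)\qquad\text{for all }t\in I\text{ with }t\ge0\text{ or }t>s_\infty. \tag{6}$$

*Case 1: $t_\infty\in J_\sigma$.* By continuity and (6),
$$A^*(\sigma)=a_N(\sigma,t_\infty)\le a_M(\sigma,t_\infty)\le B_*(\sigma).$$
If $\mu>m$, then $N>M$ and the first inequality is strict.

*Case 2: $t_\infty\ge\sup J_\sigma$.* For $t\in I$ and large $j$, (4) gives
$$a_N(\sigma_j,t_j)+\tau_{N/M}\big(\alpha(\sigma_j,t_j)/M\big)=a_M(\sigma_j,t_j)\le a_1(\sigma_j,t).$$
By (5), it follows that $\mu$ is finite and
$$A^*(\sigma)+\mu\le a_1(\sigma,t)\qquad\text{for all }t\in I. \tag{7}$$
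If $s_\infty\in I$, then $B_*(\sigma)=a_1(\sigma,s_\infty)\ge A^*(\sigma)+\mu$. Otherwise $s_\infty\le\inf I$, so (6) holds on all of $I$. Together with (7), this gives
$$A^*(\sigma)+\mu\le B_*(\sigma)+\tau_M(\alpha(\sigma,t))\qquad\text{for all }t\in I.$$
By the claim, the infimum of the last term over $I$ is at most $m$. In either event $A^*(\sigma)+\mu\le B_*(\sigma)+m$, which gives both conclusions. ∎

*Proof of Theorem 5(a).* By (4) and Proposition 7, Lemma 6 applies with $a=a_N$ and $b=a_1$. Take $V=\Theta^{-1}(W-t)$ on $G\setminus\{0\}$, and $V(0)=0$. ∎

### B. A Sufficient Condition for an Analytic Lyapunov Function

Smoothing requires a margin in the derivative condition, but this margin may vanish at the origin and at infinity. The following lemma makes this precise. Its proof uses standard techniques and is given in the Appendix.

**Lemma 8.** Let $\kappa>0$, and let $u,\gamma$ be continuous on $D\setminus\{0\}$ with $\dot u\le\gamma<-\kappa$. If $\Theta(\alpha/N)\le u<\Theta(\alpha)$ on $G\setminus\{0\}$, then there is an analytic $(\kappa,N)$-Lyapunov function.

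To prove part (b), we convert the gap in Proposition 7 into such a margin.

*Proof of Theorem 5(b).* The function $B_*-A^*$ is positive and lower semicontinuous on the compact set $S$, so it is at least some $\delta>0$. Let
$$e:=\min\{\delta,\ \tau_{N/M}(\alpha/M)\}.$$
Since $a_N+e\le a_M$ and $e\le\delta$, Lemma 6 applies with $a=a_N+e$ and $b=a_1$. Let $W$ be the resulting function.

Since $\mu>0$, the numbers $e_j:=\inf\{e(x)\mid0<L(x)\le j\}$ are positive. Define
$$q(z):=\sum_{j\ge1}2^{-j}e_j\,(1-z/j)_+^2,\qquad z\ge0.$$
Then $q$ is $C^1$ and $q'<0$. Only terms with $j>z$ contribute to $q(z)$, so $0<q(L)\le e$.

Now let $u:=W-t-q(L)$. On $G\setminus\{0\}$ we have $\Theta(\alpha/N)\le u<\Theta(\alpha)$, and on $D\setminus\{0\}$,
$$\dot u\le-1-q'(L)\nabla L^Tf<-1 .$$
Lemma 8 with $\kappa=1$ completes the proof. ∎

The same lemma strengthens the fixed-gain result of [1] from Lipschitz to analytic functions, and extends it to finite-time decay. Here we start from the supremum construction used in [1], [3].

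**Theorem 9.** Let $(f,\alpha,G)$ be $R$-admissible for some $R$, and $\beta$-stable with rate $k$ and gain $M>1$. Then it has an analytic $(k',M)$-Lyapunov function for every $k'\in(0,k)$.

*Proof.* With $k=1$, fix $\lambda\in(k',1)$ and let
$$\tilde a:=a_M-(1-\lambda)t,\qquad W(\sigma,t):=\sup_{t'\in J_\sigma,\ t'\ge t}\tilde a(\sigma,t').$$
By (4), $\tilde a(\sigma,t')\le a_1(\sigma,0)-(1-\lambda)t'$ for $t'\ge0$. So $W$ is finite, and it is lower semicontinuous because $\tilde a$ is continuous on an open domain.

For upper semicontinuity, suppose that $(\sigma_j,t_j)\to(\sigma,t)$, $t_j'\ge t_j$ and $\tilde a(\sigma_j,t'_j)\to w\in\mathbb R$. We must show $w\le W(\sigma,t)$. By the preceding bound, $t'_j$ is bounded, so we may assume $t_j'\to t_\infty<\infty$.

If $t_\infty\in J_\sigma$, then $w=\tilde a(\sigma,t_\infty)\le W(\sigma,t)$. Otherwise, (5) and finiteness of $w$ imply $\Theta(0)>-\infty$, so that $\tau_M(y)\to0$ as $y\to0$. For $s\in J_\sigma$ with $s\ge\max\{t,0\}$, (4) gives
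$$w\le a_1(\sigma,s)-(1-\lambda)s\le W(\sigma,t)+\tau_M(\alpha(\sigma,s)),$$
and we let $s\to\sup J_\sigma$.

Thus $u:=W-\lambda t$ is continuous, with $\dot u\le-\lambda<-k'$ and $u\ge\Theta(\alpha/M)$. At a point $(\sigma,t)$ of $G\setminus\{0\}$, (4) gives
$$\tilde a(\sigma,t')-\lambda t\le\Theta(\alpha(\sigma,t))-(1-\lambda)(t'-t).$$
As $t'\to t$, the left side tends to $\Theta(\alpha(\sigma,t)/M)<\Theta(\alpha(\sigma,t))$. Hence $u<\Theta(\alpha)$ on $G\setminus\{0\}$, and Lemma 8 applies. ∎

### C. Necessity of the Condition

To prove necessity, we build a system in which each half-plane has an exact Lyapunov function, but the two cannot be joined continuously.

*Proof of Theorem 5(c).* Since $m>\mu\ge0$, every reduction by the factor $M$ below level $R$ takes time at least $m>0$. Hence $\Theta(0)=-\infty$, and $\Theta(y)\to\infty$ as $y\to\infty$ if $R=\infty$. If $R<\infty$, add a constant to $\Theta$ so that $\Theta(R)=0$. With $\psi:=\Theta^{-1}$, the definition of $m$ and continuity give
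$$\psi(r)/M\le\psi(r-m)\qquad\text{whenever }\psi(r)\le R. \tag{8}$$

Let $f(x)=-x$ on $\mathbb R^2$, $r=\log\|x\|$ and $\theta=x_2/\|x\|$, so that $\dot r=-1$ and $\dot\theta=0$. Let $\chi(z):=\min\{z_+,1\}$ and $c(x):=M^{\chi(\theta r_-)}\in[1,M]$. Set $\alpha(0)=0$ and
$$\begin{aligned}
R=\infty:&\quad \alpha=c\,\psi\big(r-m\chi(-\theta r_+)\big),&&G=\mathbb R^2,\\
R<\infty:&\quad \alpha=c\,\psi(\min\{r,0\})+(r-m)_+,&&G=\{\|x\|<1\}\cup\{\theta<0,\ r<m\}.
\end{aligned}$$
Both triples are $R$-admissible.

On $G\cap\{\theta\ge0\}$ we have $\alpha=c\,\psi(r)$, and so $\alpha/M\le\psi(r)\le\alpha$. On $G\cap\{\theta<0\}$ we have $\alpha=\psi(r')$, where $r-m\le r'\le r$ and $\psi(r')\le R$. By (8), $\alpha/M\le\psi(r-m)\le\alpha$ there. Since $\dot r=-1$, (3) shows that the system is $\beta$-stable with rate $1$ and gain $M$.

Suppose $V$ is a $(1,N)$-Lyapunov function, and write $W(r,\theta)=\Theta(V)-r$ on $G\cap\{x_1>0\}$. Then $W$ is nondecreasing in $r$.

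For $\theta<0$, we have $W\le r'-r$, which tends to $-m$ at the outer end of the ray in $G$. Hence $W(-1,\theta)\le-m$.

For $\theta>0$, we have $c=M$ for all sufficiently negative $r$, and therefore
$$W(-1,\theta)\ge\limsup_{r\to-\infty}\big[\Theta(M\psi(r)/N)-r\big]=-\mu .$$
Continuity of $W$ at $(-1,0)$ gives $\mu\ge m$, a contradiction. ∎

We close this section with the main consequences of Theorem 5.

**Corollary 10.** Let $(f,\alpha,G)$ be $R$-admissible for some $R$, and $\beta$-stable with rate $k$ and gain $M$.

1. For every $\rho$, there is a $(k,M^2)$-Lyapunov function.
2. For $\rho(y)=-y$, there is an analytic $(k,N)$-Lyapunov function for every $N>M^2$.
3. For $\rho(y)=-y^2$, there is an analytic $(k,N)$-Lyapunov function for every $N>M$.

*Proof.* If $N=M^2$, then $\mu=\liminf_{y\to0}\tau_M(y)\ge m$. The other statements follow from the table in Section III. ∎

Rate performance is defined in [1] as the largest $k$ for which (1) holds with some gain. For admissible systems, Corollary 10 shows that this rate, when it exists and is positive, is certified by a single continuous Lyapunov function.

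## V. SOS CONDITIONS WHICH ATTAIN THE EXACT EXPONENTIAL RATE

Having settled the general case, we now consider polynomial $f$ with $\alpha(x)=\|x\|$ and $\rho(y)=-y$. In this setting the gain need not be squared.

Let $K:=\{x\mid g_i(x)\ge0\ \forall i\}$ for finitely many polynomials $g_i$, one of which is $R_0^2-\|x\|^2$. Let $\Sigma[K]$ be the set of polynomials $s_0+\sum_is_ig_i$ in which every $s_i$ is SOS.

**Theorem 11.** Let $f$ be polynomial, and let $G\supseteq K$ be forward invariant with $0\in\operatorname{int}G$. Suppose that $k>0$ and $\|\phi(x,t)\|\le Me^{-kt}\|x\|$ for all $x\in G$ and $t\ge0$. Then, for every $N>M$, there are an integer $d\ge1$ and a polynomial $V$ such that
$$V-N^{-2d}\|x\|^{2d},\qquad\|x\|^{2d}-V,\qquad-2dkV-\nabla V^Tf\quad\in\ \Sigma[K]. \tag{9}$$

Up to scaling, these are the constraints of [1, Cor. 24], except that the degrees of $V$ and the multipliers are not tied to $d$. For fixed $k$, $N$ and degrees, they define a semidefinite program. Conversely, (9) proves rate $k$ and gain $N$ on every forward invariant subset of $K$.

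### A. A Smooth Function with the Exact Rate

Assume the hypotheses of Theorem 11. Let $K'\subseteq G$ be the union of $K$ and a small closed ball about $0$, and let $D$ be the region of attraction. Define
$$X_t(x):=e^{kt}\phi(x,t),\qquad\Lambda:=f'(0)+kI,$$
where $f'$ is the Jacobian. Differentiating the stability bound at $x=0$ gives $\|e^{\Lambda t}\|\le M$ for $t\ge0$. Let $\Pi$ be the spectral projection of $\Lambda$ for its eigenvalues with negative real part. Then $\|\Pi e^{\Lambda t}\|\le Ce^{-\nu t}$ for some $\nu\in(0,k)$. On $\ker\Pi$, the matrix $\Lambda$ is diagonalizable over $\mathbb C$ with imaginary eigenvalues.

**Lemma 12.** On compact subsets of $D$, the map $X_t$ and each of its derivatives in $x$ are bounded uniformly in $t\ge0$, while $\Pi X_t$ and its derivatives are $O(e^{-\nu t})$. Moreover, on $K'$,
$$\|X_t-e^{\Lambda t}x\|\le C\|x\|^2,\qquad\|\Pi X_t\|\le Ce^{-\nu t}\|x\|,\qquad\|X_t-x\|\le Ct\|x\|.$$

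*Proof.* The function $h(\epsilon,z):=\epsilon^{-2}(f(\epsilon z)-\epsilon f'(0)z)$ is polynomial, and is $O(\|z\|^2)$ on bounded sets. By variation of constants,
$$X_t=e^{\Lambda t}x+\int_0^te^{\Lambda(t-s)}e^{-ks}h(e^{-ks},X_s)\,ds. \tag{10}$$
A compact subset of $D$ enters $G$ in bounded time, so $X_t$ is bounded on it.

Suppose the derivatives of order less than $j$ are bounded. By (10), the derivative $Y_t$ of order $j$ satisfies
$$\|Y_t\|\le C+C\int_0^te^{-ks}\|Y_s\|\,ds .$$
It is therefore bounded, by Gronwall's inequality. Applying $\Pi$ to (10) and its derivatives gives the decay estimates. The estimates on $K'$ follow from (10), $\|X_s\|\le M\|x\|$ and $\|\partial_tX_t\|\le C\|x\|$. ∎

In particular, $M^{-1}\sup_{t\ge0}\|X_t\|$ is a locally Lipschitz $(k,M)$-Lyapunov function. To obtain a function which is smooth even at the origin, we use an integral for the fast modes and a time average for the slowest ones. The average is related to the Laplace averages of Koopman theory [11].

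**Lemma 13.** For every $N>M$, there are $d\ge1$, $\lambda>0$ and $U\in C^\infty(D)$ such that
$$-2dkU-\nabla U^Tf=\lambda\big(\|x\|^{2d-2}\|\Pi x\|^2+\|x\|^{2d+2}\big),$$
and $U/\|x\|^{2d}$ maps $K'\setminus\{0\}$ into a compact subinterval of $(N^{-2d},1)$.

*Proof.* Let $\omega_t:=\|\Pi X_t\|^2+e^{-2kt}\|X_t\|^4$, and define
$$U_1:=\int_0^\infty\|X_t\|^{2d-2}\omega_t\,dt,\qquad U_2:=\lim_{j\to\infty}\frac1{T_j}\int_0^{T_j}\|X_t\|^{2d}\,dt .$$
By Lemma 12, $U_1$ is smooth. By the same lemma and the Arzelà–Ascoli theorem, we can choose $T_j\to\infty$ so that the second limit exists locally uniformly with all derivatives.

By the semigroup property, $e^{2dks}U_2(\phi(x,s))=U_2(x)$, while $e^{2dks}U_1(\phi(x,s))$ is the integral defining $U_1(x)$ taken over $[s,\infty)$. Differentiating at $s=0$ shows that $U:=\lambda(U_1+U_2)$ satisfies the stated identity.

Fix $\eta\in(0,1)$ with $M/(1-\eta)<N$. We claim that there are $c_0,C_0>0$, independent of $d$, such that
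$$c_0(1-\eta)^{2d}\|x\|^{2d}\le U_1+U_2\le C_0M^{2d}\|x\|^{2d}\qquad\text{on }K'. \tag{11}$$
The upper bound follows from Lemma 12. For the lower bound, note that $e^{\Lambda t}(I-\Pi)$ is almost periodic. Hence the set
$$\mathcal T:=\{t\ge0\mid\|(e^{\Lambda t}-I)(I-\Pi)\|\le\eta/2\}$$
has positive lower density. With $C$ as in Lemma 12, choose $\delta>0$ such that $(C+M+1)\delta\le\eta/2$, and let $x\in K'\setminus\{0\}$.

If $\omega_0(x)\le\delta^2\|x\|^2$, then $\|\Pi x\|\le\delta\|x\|$ and $\|x\|\le\delta$. For $t\in\mathcal T$, it follows that
$$\|X_t-x\|\le C\|x\|^2+(M+1)\|\Pi x\|+\tfrac\eta2\|x\|\le\eta\|x\| .$$
So $U_2$ supplies the lower bound.

If $\omega_0(x)>\delta^2\|x\|^2$, we use that $|\omega_t-\omega_0|\le C't\|x\|^2$ by Lemma 12. There is thus a $t_0>0$, independent of $x$ and $d$, such that $\omega_t\ge\delta^2\|x\|^2/2$ and $\|X_t\|\ge(1-\eta)\|x\|$ for $t\le t_0$. So $U_1$ supplies the lower bound.

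This proves (11). For large $d$, the ratio of the upper to the lower bound in (11) is less than $N^{2d}$, and a suitable $\lambda$ completes the proof. ∎

### B. Construction of the SOS Certificates

We use two published results. Scherer and Hol [12] show that a symmetric polynomial matrix which is positive definite on $K$ equals $T_0^TT_0+\sum_ig_iT_i^TT_i$ for some polynomial matrices $T_i$. Scheiderer [13] shows that, for nonconstant positive definite forms $p_1,p_2$, the form $p_1p_2^j$ is SOS for all large $j$.

Since the polynomials in (9) vanish at the origin, we also need the following lemma. It is an instance of the local-global principles surveyed in [14], and we give a direct proof.

**Lemma 14.** Let $Q$ be a polynomial which is positive on $K\setminus\{0\}$. Suppose its lowest-degree form is $s+c\|x\|^{2l}$, where $s$ is SOS, $c>0$ and $l\ge1$. Then $Q\in\Sigma[K]$.

*Proof.* Let $Z$ be the vector of monomials of degree $l$, scaled so that $\|Z\|^2=\|x\|^{2l}$. Then $Q=Z^T\Gamma Z$ for a symmetric polynomial matrix $\Gamma$ with $\Gamma(0)\succeq cI$.

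For small $\epsilon>0$, the matrix $\epsilon\Gamma+QI$ is positive definite on $K$. Indeed, $\Gamma\succ0$ near the origin, and $Q$ is bounded below by a positive constant on the rest of $K$.

For any scalar function $w$, the matrix
$$\Gamma_w:=(1-w\|Z\|^2)\Gamma+wQI$$
satisfies $Z^T\Gamma_wZ=Q$. For $w_0:=(\epsilon+\|Z\|^2)^{-1}$, it equals $w_0(\epsilon\Gamma+QI)$. Hence $\Gamma_w\succ0$ on $K$ for a polynomial $w$ uniformly close to $w_0$. The result now follows from [12]. ∎

The remaining steps use weighted polynomial approximation as in [6], and the idea of Ahmadi and Parrilo [15] of combining [13] with powers of a Lyapunov function.

*Proof of Theorem 11.* Take $d,\lambda,U$ from Lemma 13. After a cutoff outside a neighborhood of $K'$, the function $U$ is smooth on $\mathbb R^n$. By Taylor's formula, it is a polynomial plus $\sum_{|\iota|=2d+3}x^\iota u_\iota$, where $\iota$ is a multi-index and each $u_\iota$ is smooth. Approximate each $u_\iota$ and its gradient uniformly on $K'$ by a polynomial and its gradient. Since $\|f(x)\|\le C\|x\|$ on $K'$, we obtain, for any $\epsilon>0$, a polynomial $P$ with
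$$|P-U|+|\nabla(P-U)^Tf|\le\epsilon\|x\|^{2d+3}\qquad\text{on }K'.$$

For small $\epsilon$, the polynomial
$$Q:=-2dkP-\nabla P^Tf-\lambda\|x\|^{2d-2}\|\Pi x\|^2$$
is positive on $K'\setminus\{0\}$ and has lowest form $\lambda\|x\|^{2d+2}$. By Lemma 14, $Q\in\Sigma[K]$, and hence
$$-2dkP-\nabla P^Tf\in\Sigma[K]. \tag{12}$$

For small $\epsilon$, there are also $N^{-2d}<c_1<c_2<1$ such that $P/\|x\|^{2d}$ maps $K'\setminus\{0\}$ into a compact subinterval of $(c_1,c_2)$. The lowest form $p$ of $P$ therefore has degree $2d$, and $c_1\|x\|^{2d}<p<c_2\|x\|^{2d}$ for $x\ne0$.

Suppose $p_1$, $p_2$ and $p_1-p_2$ are positive definite forms of degree $2d$. In the identity
$$p_1^j-p_2^j=\sum_{i=0}^{j-1}(p_1-p_2)p_1^ip_2^{j-1-i},$$
each term is a square times $(p_1-p_2)p_1^bp_2^l$ or $(p_1-p_2)p_2^bp_1^l$, with $b\in\{0,1\}$ and $l\ge(j-1)/2$. By [13], $p_1^j-p_2^j$ is SOS for all large $j$. We may thus choose an odd $j$ for which both $p^j-c_1^j\|x\|^{2dj}$ and $c_2^j\|x\|^{2dj}-p^j$ are SOS.

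Let $V:=P^j$. Since $N^{-2dj}<c_1^j$ and $c_2^j<1$, Lemma 14 applies to $V-N^{-2dj}\|x\|^{2dj}$ and to $\|x\|^{2dj}-V$. Finally,
$$-2djkV-\nabla V^Tf=jP^{j-1}\big(-2dkP-\nabla P^Tf\big)\in\Sigma[K]$$
by (12), because $P^{j-1}$ is a square. This is (9) with $dj$ in place of $d$. ∎

## VI. EXAMPLES OF SHARPNESS

### A. Squaring is Necessary for the Euclidean Norm

The proof of Theorem 5(c) uses a specially designed measure $\alpha$. We now show that $M^2$ is also optimal for ordinary exponential stability.

**Proposition 15.** For every $M>1$, there is a globally Lipschitz $f\in C^1(\mathbb R^2)$, smooth away from the origin, such that $\|\phi(x,t)\|\le Me^{-t}\|x\|$ for all $x$ and $t\ge0$, and for which the following holds. With $\alpha(x)=\|x\|$, $\rho(y)=-y$ and $G=\mathbb R^2$, there is no $(1,N)$-Lyapunov function with $N<M^2$.

*Proof.* Let $r=\log\|x\|$, $\theta=x_2/\|x\|$ and $m=\log M$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $\ell(z):=\log(1+\log(1+e^z))$, define
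$$H(r,\theta):=m\big[\chi(\theta\ell(-r))-\chi(-\theta\ell(r))\big],\qquad f(x):=-\frac{x}{1-H_r(r,\theta)},\qquad f(0):=0 .$$
Since $\ell,\ell'>0$, we have $H_r\le0$, so $f$ is well defined.

The derivatives $\ell',\ell''$ vanish at $\pm\infty$, and $\chi'$, $\chi''$, $z\chi''(z)$ are bounded. Hence $H_r$, $H_{rr}$ and $H_{r\theta}$ tend to $0$ as $|r|\to\infty$, uniformly in $\theta$. It follows that $f'(x)\to-I$ both as $x\to0$ and as $\|x\|\to\infty$. So $f$ is $C^1$ and globally Lipschitz.

Along solutions, $\dot\theta=0$ and $\frac{d}{dt}(r-H)=-1$. For each $\theta$, the values of $H(\cdot,\theta)$ lie in $[0,m]$ or in $[-m,0]$. This gives the stated bound on solutions.

If $V$ is a $(1,N)$-Lyapunov function, then $W:=\log V-r+H$ is nonincreasing along solutions, and $H-\log N\le W\le H$. For $\theta>0$, we have $H\to m$ as $t\to\infty$, so $W\ge m-\log N$. For $\theta<0$, we have $H\to-m$ as $t\to-\infty$, so $W\le-m$. Continuity at $x=(1,0)$ gives $\log N\ge2m$. ∎

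This system satisfies the hypotheses of [1, Thm. 19], with $\alpha_1=\|x\|/M$, $\alpha_2=\|x\|$ and identically infinite settling time, but not its conclusion. The proof given there uses one modulus of continuity on an unbounded time interval. The reduced-rate statements [1, Thm. 20 and Cor. 21] are not contradicted.

### B. The Origin Must be an Interior Point

**Proposition 16.** For every $M\in(1,e)$, there are $f,\alpha$ as in Definition 2 and a forward invariant $G\subset\mathbb R^2$ containing $0$, such that (1) holds with $\rho(y)=-y$, rate $1$ and gain $M$, but no $(1,N)$-Lyapunov function exists for any $N$.

*Proof.* Let $f(x)=-x$, write $x=e^{-t}(\cos\theta,\sin\theta)$, and let $m=\log M<1$. For $F\subseteq\{1,2,\dots\}$, let $\theta_F:=\sum_{j\in F}3^{-j}$. These angles form a Cantor set, on which the indicator of $j\in F$ is continuous. Extend this indicator to a continuous function $b_j$ from the circle to $[0,1]$. Define
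$$H(\theta,t):=m\sum_{j\ge1}b_j(\theta)\min\{(t-j)_+,1\},\qquad\alpha:=e^{H-t},\qquad\alpha(0):=0.$$
Since $0\le H\le mt_+$, the function $\alpha$ is continuous, positive definite and coercive.

For finite $F$, let $t_F:=1+\max F$, and let $F^-$ be $F$ without its largest element. We set $t_\emptyset=0$ and $\emptyset^-=\emptyset$. Let $G$ consist of the origin and the rays $\{\theta=\theta_F,\ t\ge t_{F^-}\}$ for all finite $F$. Along each ray, $H$ increases by at most $m$, so (1) holds.

Suppose $V$ is a $(1,N)$-Lyapunov function. Then $W:=\log V+t$ is continuous on $G\setminus\{0\}$, nonincreasing in $t$, and at least $H-\log N$. For $F'=F\cup\{j\}$ with $j$ large, the point $(\theta_{F'},t_F)$ lies in $G$, and it tends to $(\theta_F,t_F)\in G$ as $j\to\infty$. Hence, for some such $j$,
$$W(\theta_{F'},t_{F'})\le W(\theta_{F'},t_F)\le W(\theta_F,t_F)+m/2 .$$
Starting from $\emptyset$ and repeating $i$ times gives a set $F$ of size $i$ with $W(\theta_F,t_F)\le W(0,0)+im/2$. But $H(\theta_F,t_F)=im$, which is a contradiction for large $i$. ∎

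## VII. CONCLUSION

On forward invariant neighborhoods of an equilibrium, we have characterized the gains for which a continuous Lyapunov function can always certify the exact decay rate. The square of the true gain suffices for every decay law considered, and it is optimal for exponential decay. Under the strict form of the criterion, the function can be chosen analytic away from the equilibrium. For exponentially stable polynomial systems on compact semialgebraic sets, the exact rate has an SOS certificate with nearly optimal gain.

In the boundary case $\mu=m$, which includes finite-time decay, we have proved only continuity at the exact rate. We have also not bounded the degrees in Theorem 11.

## APPENDIX: PROOF OF LEMMA 8

The proof combines inf-convolution with the mollification and patching arguments of [16], [17]. We work on the open set
$$O:=\{x\in D\setminus\{0\}\mid u(x)<\Theta(\alpha(x))\}\supseteq G\setminus\{0\}.$$
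On $O$, the function $\delta:=\min\{\Theta(\alpha)-u,\,-\kappa-\gamma\}$ is continuous and positive.

*Step 1: Smoothing on a compact set.* Let $E\subset O$ be compact and $\eta>0$. We construct a smooth $w$ near $E$ such that
$$u<w<u+2\eta,\qquad\nabla w^Tf<\gamma+\eta\qquad\text{on }E. \tag{13}$$
Choose compact sets $E_1,E_2\subset O$ with $E\subset\operatorname{int}E_1$ and $E_1\subset\operatorname{int}E_2$. Let $C_f$ be a Lipschitz constant of $f$ on $E_2$. For $\lambda>0$, the function
$$u_\lambda(x):=\min_{y\in E_2}\Big\{u(y)+\frac{\|x-y\|^2}{2\lambda}\Big\}$$
is locally Lipschitz.

If $x\in E_1$ and $y$ is a minimizer, then $\|x-y\|^2/(2\lambda)\le u(x)-u(y)$. As $\lambda\to0$, boundedness of $u$ on $E_2$ gives $\|x-y\|\to0$. Uniform continuity then gives $\|x-y\|^2/\lambda\to0$. Both limits are uniform in $x\in E_1$.

For small $\lambda$, we thus have $y\in\operatorname{int}E_2$. Using $\phi(y,t)$ as a competitor in the minimum defining $u_\lambda(\phi(x,t))$, we find
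$$\dot u_\lambda(x)\le\gamma(y)+C_f\|x-y\|^2/\lambda .$$
Hence, for small $\lambda$, we have $|u_\lambda-u|<\eta/2$ on $E_1$, and $\nabla u_\lambda^Tf\le\gamma+\eta/2$ almost everywhere on $E_1$. Since $\nabla u_\lambda$ is bounded there and $f,\gamma$ are continuous, a sufficiently fine mollification of $u_\lambda+\eta$ satisfies (13).

*Step 2: Patching.* Let $(\zeta_i)_{i\ge1}$ be a locally finite smooth partition of unity on $O$, with compact supports $E_i$. Choose $\eta_i>0$ such that
$$2\eta_i\big(1+\max|\nabla\zeta_i^Tf|\big)<2^{-i}\min_{E_i}\delta,$$
and let $w_i$ satisfy (13) for $E_i$ and $\eta_i$. Then $v:=\sum_i\zeta_iw_i$ is smooth, and $u<v<u+\delta$. Since $\sum_i\nabla\zeta_i=0$,
$$\nabla v^Tf=\sum_i\zeta_i\nabla w_i^Tf+\sum_i(w_i-u)\nabla\zeta_i^Tf<\gamma+\delta\le-\kappa .$$

*Step 3: Analytic approximation.* The open set $O':=\{x\in O\mid v>\Theta(\alpha/N)\}$ contains $G\setminus\{0\}$. On $O'$, the function $V_1:=\Theta^{-1}(v)$ is $C^1$ and satisfies
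$$N^{-1}\alpha<V_1<\alpha,\qquad\nabla V_1^Tf<\kappa\rho(V_1).$$
These inequalities are strict and continuous in $(x,V_1,\nabla V_1)$. So there is a continuous $\epsilon:O'\to(0,\infty)$ such that they also hold for every $V$ with $|V-V_1|+\|\nabla V-\nabla V_1\|<\epsilon$ on $O'$.

Whitney's approximation theorem [18, Lemma 6] states that such a $V$ can be chosen real-analytic, for any $C^1$ function $V_1$ on an open set and any positive continuous $\epsilon$. Restricting $V$ to $G\setminus\{0\}$ and setting $V(0)=0$ gives an analytic $(\kappa,N)$-Lyapunov function. ∎
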